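# On the Monotonicity of the Tracking Error of a Dynamic Average Consensus Algorithm in the Communication Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communication delay can increase the convergence rate of dynamic average consensus. This paper asks whether it can also reduce the worst-case tracking error. In continuous time, for a common fixed delay over any strongly connected and weight-balanced (SCWB) digraph, we show that it cannot. For every matrix $H$, the fundamental matrix of $\dot x(t)=Hx(t-\tau)$ at a shorter delay is a doubly stochastic time average of the one at a longer delay, with weights independent of $H$. Consequently, for any compact convex constraint on the rates of the reference signals, the sets of attainable ultimate errors are nested. The peak-to-peak, $\mathcal H_2$ and $\mathcal H_\infty$ gains are nondecreasing over the admissible delay range. These results extend to the scaling of distributed delays whose law is a generalized gamma convolution. For a fixed delay and a Euclidean rate bound, we determine exactly when an agent's error increases strictly. In discrete time, the error is monotone in the stepsize but not in the number of delay steps. For any two delays, there are an undirected graph and a direction of reference motion for which the longer delay gives one agent a strictly smaller worst-case error. The same reversal occurs in continuous time when current and outdated feedback are mixed.

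## I. Introduction

Dynamic average consensus algorithms let networked agents follow the average of their time-varying reference signals using only local communication [1]. Moradian and Kia [2] studied the algorithm of [3] and its discrete-time implementation under a common delay. They found the admissible delay range over SCWB digraphs. They also bounded the continuous-time tracking error by $\gamma\kappa_\tau/\rho_\tau$, where $\gamma$ bounds the rate of the references, $\rho_\tau$ is the convergence rate, and $\kappa_\tau$ is a transient gain. In their simulations, the error grows with the delay.

Later work suggests that this trend need not be general. Delay can increase $\rho_\tau$, by a factor of up to $\mathrm e$ [4], and outdated feedback has been introduced deliberately to accelerate consensus [5], [6]. It is therefore natural to ask whether, on some network, a well-chosen delay makes tracking more accurate. Upper bounds cannot decide this, because the question compares the exact errors at two delays.

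The closest result we know is due to Ghaedsharaf, Siami, Somarakis and Motee [7, Theorem 3.4]. They prove that the $\mathcal H_2$ norm of an undirected consensus network increases with the delay, by diagonalizing the Laplacian and differentiating a closed-form expression. Performance over a class of directed networks is considered in [8]. The worst-case tracking error, however, is an $L^1$ norm of the impulse response, and it does not separate into modes even for undirected graphs. Its scalar case has been studied by Győri and Hartung [9] and Krisztin [10]. To our recollection, monotonicity in that case is raised in [9] as an open question.

In this paper, we answer the question by comparing entire impulse responses. We show that the response with a shorter delay is the expectation of the response with a longer delay at a random time, and that this time change preserves Lebesgue measure on average (Theorem III.1). The identity holds for every system matrix, and for fixed delays as well as a class of distributed delays that includes the gamma and lognormal laws. It gives the monotonicity of the tracking error and of the standard gains (Theorem III.2), and the equality case for fixed delays and Euclidean rate bounds (Theorem III.3). In discrete time, we prove monotonicity in the stepsize (Theorem III.4). Finally, we show that monotonicity fails, for suitable graphs and rate constraints, in the number of delay steps and for the split feedback of [5] (Theorem III.5).

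Several of our tools are classical. Passing from a Bernstein function to a time change is the subordination principle for Volterra equations [11]; see also [12]. The Lambert function $W_0$ is known to be a Bernstein function [13], which covers the case of Lemma III.1 that compares a fixed delay with zero delay. The flows in our proofs are those of branching processes [14]. Our contribution is to show that subordination orders the delays, to derive the consequences for tracking, and to exhibit settings where the order breaks down.

*Notations:* We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\mathbf e_i$ for the $i$th unit vector, and $\Pi=I-\frac1N\mathbf 1\mathbf 1^\top$. The digraph is SCWB, with $N\ge2$ nodes, weights $\mathsf a_{ij}$, maximum weighted degree $\mathsf d^{\max}$ and Laplacian $L$. Thus $L\Pi=\Pi L=L$. A hat denotes the Laplace transform.

A *Bernstein function* is a function on $(0,\infty)$ of the form
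$$\psi(p)=c_0+c_1p+\int_{(0,\infty)}(1-\mathrm e^{-px})\,\nu(dx),\qquad c_0,c_1\ge0,\ \nu\ge0. \tag{1}$$
We use three facts from [15, Chapters 3, 5 and 7].

* **(B1)** Bernstein functions are closed under nonnegative linear combinations, composition and finite pointwise limits.
* **(B2)** If $f(s)=c+\int_{[0,\infty)}(s+x)^{-1}\rho(dx)$, with $c\ge0$ and $\rho\ge0$, is finite and nonzero on $(0,\infty)$, then $1/f$ is a Bernstein function.
* **(B3)** If $c_0=0$, there is a nondecreasing right-continuous Lévy process $(S_u)_{u\ge0}$, with jump measure $\nu$, such that $\mathbb E\,\mathrm e^{-pS_u}=\mathrm e^{-u\psi(p)}$.

## II. Problem statement

Let $r=(r^1,\dots,r^N)^\top$ collect the reference signals and let $\beta>0$. For a probability measure $\mu$ on $[0,\infty)$ and $\tau\ge0$, consider
$$x=z+r,\qquad \dot z(t)=-\beta L\int x(t-\tau\theta)\,\mu(d\theta). \tag{2}$$
The *fixed delay* model of [2] is the case where $\mu$ is the unit mass at $1$. The *split feedback* of [5], with factor $\kappa\in(0,1)$, places mass $1-\kappa$ at $0$ and mass $\kappa$ at $1$. The discrete-time implementation, with stepsize $\delta>0$ and delay $d\in\mathbb Z_{\ge0}$, is
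$$x=z+r,\qquad z(k+1)=z(k)-\delta\beta Lx(k-d). \tag{3}$$
In both algorithms, $\mathbf 1^\top z(0)=0$ and $x$ vanishes at negative times. The tracking error is then $\xi=x-\frac1N\mathbf 1\mathbf 1^\top r=\Pi x$.

For a square matrix $H$, let $\Phi_\tau(t;H)$ and $F_d(k;H)$ solve
$$\dot\Phi(t)=H\int\Phi(t-\tau\theta)\,\mu(d\theta),\qquad F(k+1)=F(k)+HF(k-d),$$
with value $I$ at time zero and value $0$ before. The impulse responses from the reference rate to the error are
$$M_\tau(t)=\Phi_\tau(t;-\beta L)\,\Pi,\qquad M_{\delta,d}(k)=\delta\,F_d(k;-\delta\beta L)\,\Pi.$$
We call $\tau$ *admissible* if $M_\tau$ is integrable, and $(\delta,d)$ *admissible* if $M_{\delta,d}$ is absolutely summable. For fixed delays, this is equivalent to the exponential stability used in [2]. In particular, the admissible fixed delays of (2) form the interval $[0,\bar\tau)$ computed there.

Let $\mathcal U\subset\mathbb R^N$ be nonempty, compact and convex. In (2), we allow all locally absolutely continuous references with $\dot r(t)\in\mathcal U$ almost everywhere. In (3), we allow all references with $(r(k+1)-r(k))/\delta\in\mathcal U$. For admissible parameters, define the *ultimate error sets*
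$$\mathcal R_\tau=\Big\{\int_0^\infty M_\tau(t)v(t)\,dt\Big\},\qquad \mathcal R_{\delta,d}=\Big\{\sum_{k\ge0}M_{\delta,d}(k)v(k)\Big\},$$
where $v$ ranges over measurable $\mathcal U$-valued signals.

**Lemma II.1** (Exact worst-case error). *Let $\tau$ be admissible and let $J:\mathbb R^N\to\mathbb R$ be continuous. The supremum of $\limsup_{t\to\infty}J(\xi(t))$ over the allowed references equals $\sup_{\mathcal R_\tau}J$. The same holds for (3), with $\mathcal R_{\delta,d}$, when $(\delta,d)$ is admissible.*

*Proof.* Variation of constants gives
$$\xi(t)=M_\tau(t)\xi(0)+\int_0^tM_\tau(u)\dot r(t-u)\,du.$$
Both $M_\tau$ and its derivative are integrable, so $M_\tau(t)\to0$. Hence the distance from $\xi(t)$ to the bounded set $\mathcal R_\tau$ tends to zero, which proves one inequality.

Conversely, given $v$, choose times $t_n$ with $t_n-t_{n-1}=n$ and set $\dot r(t_n-u)=v(u)$ for $0\le u<n$. Then $\xi(t_n)\to\int_0^\infty M_\tau v$. The discrete-time proof is the same with sums. ∎

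The constraint $\|\Pi\dot r\|\le\gamma$ of [2] corresponds to taking $\mathcal U$ to be the Euclidean ball of radius $\gamma>0$. The exact worst-case ultimate error of agent $i$ is then
$$E^i(\tau)=\gamma\int_0^\infty\|M_\tau(t)^\top\mathbf e_i\|\,dt. \tag{4}$$
We seek to determine how (4), and more generally the ultimate error sets, depend on the delay.

## III. Monotonicity analysis in the presence of communication delay

### A. Continuous-time case

Throughout this subsection, $\mu$ is a *generalized gamma convolution* (GGC). This means that
$$-\log\hat\mu(s)=cs+\int_{(0,\infty)}\log(1+s/x)\,\rho(dx) \tag{5}$$
for some $c\ge0$ and $\rho\ge0$. A fixed delay is the case $c=1$, $\rho=0$. The class also contains the shifted gamma laws used for consensus in [16], and the lognormal and Pareto laws [17].

Let $G_\tau(s)=s/\hat\mu(\tau s)$, which equals $s\mathrm e^{\tau s}$ for a fixed delay. This function is an increasing bijection of $(0,\infty)$, and it is nondecreasing in $\tau$. We begin with the change of frequency that relates two delays.

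**Lemma III.1** (Two delays are related by a Bernstein function). *Let $\mu$ be a GGC and $0\le\sigma<\tau$. Then $\psi=G_\tau^{-1}\circ G_\sigma$ is a Bernstein function. Moreover, $0<\psi(p)\le p$, and $\psi(p)/p\to1$ as $p\downarrow0$.*

*Proof.* Put $G=G_1$ and $B=G/G'$. By (5),
$$\frac1{B(s)}=\frac1s+c+\int\frac{\rho(dx)}{s+x},$$
so $B$ is a Bernstein function by (B2). It is nondecreasing and concave, with $0<B(s)\le s$. Hence it is $1$-Lipschitz.

The function $y(\ell,q)=G^{-1}(\mathrm e^\ell G(q))$ solves
$$\partial_\ell y=B(y),\qquad y(0,q)=q.$$
By the convergence of Euler's method, for $\ell\ge0$ the function $y(\ell,\cdot)$ is the pointwise limit of the $n$-fold compositions of $q\mapsto q+(\ell/n)B(q)$. By (B1), it is a Bernstein function.

For $\sigma>0$, the relation $G_\tau(s)=G(\tau s)/\tau$ gives
$$\psi(p)=\tau^{-1}y\big(\log(\tau/\sigma),\,\sigma p\big),$$
so $\psi$ is a Bernstein function. The case $\sigma=0$ follows by letting $\sigma\downarrow0$. Finally, $G_\sigma\le G_\tau$ gives $\psi(p)\le p$, and therefore $\psi(p)/p=\hat\mu(\tau\psi(p))/\hat\mu(\sigma p)\to1$. ∎

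We now convert this change of frequency into a change of time.

**Theorem III.1** (A shorter delay is an average of a longer one). *Let $\mu$ be a GGC and $0\le\sigma<\tau$. There are random times $T_t\ge0$, nondecreasing in $t$ and depending only on $\mu,\sigma,\tau$, such that*
$$\int_0^\infty\mathbb Ef(T_t)\,dt=\int_0^\infty f(u)\,du \tag{6}$$
*for every Borel function $f\ge0$, and*
$$\Phi_\sigma(t;H)=\mathbb E\,\Phi_\tau(T_t;H) \tag{7}$$
*for every $t\ge0$ and every square matrix $H$. The expectation in (7) converges absolutely.*

*Proof.* Let $S$ be the process that (B3) associates with the function $\psi$ of Lemma III.1, and put $T_t=\inf\{u:S_u>t\}$. Since $\psi>0$, we have $S_u\to\infty$ almost surely, so $T_t$ is finite. We first show that, for $p>0$ and Borel $f\ge0$,
$$\int_0^\infty \mathrm e^{-pt}\,\mathbb Ef(T_t)\,dt=\frac{\psi(p)}p\int_0^\infty \mathrm e^{-u\psi(p)}f(u)\,du. \tag{8}$$
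We have $T_t>u$ when $t>S_u$, and $T_t\le u$ when $t<S_u$. Hence both sides of (8) equal $\mathrm e^{-u\psi(p)}/p$ for the indicator of $(u,\infty)$. Both equal $1/p$ for $f=1$. These values determine a finite measure on $[0,\infty)$, so (8) holds. Letting $p\downarrow0$ gives (6).

Let $X_1,X_2,\dots$ be independent with law $\mu$. Successive approximation gives
$$\Phi_\tau(t;H)=\sum_{n\ge0}\pi_{n,\tau}(t)H^n,\qquad \pi_{n,\tau}(t)=\frac1{n!}\,\mathbb E\big(t-\tau(X_1+\dots+X_n)\big)_+^n,$$
with $\pi_{0,\tau}=1$. Each $\pi_{n,\tau}$ is continuous and nondecreasing, and
$$0\le\pi_{n,\tau}(t)\le\frac{t^n}{n!},\qquad \hat\pi_{n,\tau}(s)=\frac1{s\,G_\tau(s)^n}. \tag{9}$$
By (8) and (9), the Laplace transform of $t\mapsto\mathbb E\pi_{n,\tau}(T_t)$ is
$$\frac{\psi(p)}p\cdot\frac1{\psi(p)\,G_\tau(\psi(p))^n}=\frac1{p\,G_\sigma(p)^n}.$$
Thus $\mathbb E\pi_{n,\tau}(T_t)=\pi_{n,\sigma}(t)$ for almost every $t$. For $n\ge1$, the left side is nonnegative and nondecreasing, while the right side is continuous and vanishes at $0$. So the equality holds for all $t\ge0$, as it trivially does for $n=0$. Since
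$$\sum_n\|H\|^n\,\mathbb E\pi_{n,\tau}(T_t)\le \mathrm e^{\|H\|t},$$
we may sum under the expectation to obtain (7). ∎

Theorem III.1 needs neither stability nor diagonalizability of $H$. Applying it with $H=-\beta L$ gives our main result on tracking.

**Theorem III.2** (Monotonicity of (2) over SCWB digraphs). *Let $\mu$ be a GGC, for example a fixed delay. Let $\tau$ be admissible and $0\le\sigma<\tau$. Then $\sigma$ is admissible, and the following hold.*

*(a) $\mathcal R_\sigma\subseteq\mathcal R_\tau$ for every nonempty compact convex $\mathcal U$.*

*(b) For every convex $J:\mathbb R^{N\times N}\to[0,\infty)$,*
$$\int_0^\infty J(M_\sigma)\,dt\le\int_0^\infty J(M_\tau)\,dt,\qquad \sup_tJ(M_\sigma(t))\le\sup_tJ(M_\tau(t)).$$

*(c) For all matrices $C_1,C_2$ of compatible sizes, $\|C_1\hat M_\sigma C_2\|_{\mathcal H_\infty}\le\|C_1\hat M_\tau C_2\|_{\mathcal H_\infty}$.*

*Proof.* By (7) and Jensen's inequality, $J(M_\sigma(t))\le\mathbb EJ(M_\tau(T_t))$. Together with (6), this proves (b). Taking $J$ to be a norm shows that $\sigma$ is admissible.

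For (a), let $v$ be $\mathcal U$-valued. For bounded Borel sets $D\subset[0,\infty)$, define
$$\omega(D)=\int_0^\infty\mathbb P(T_t\in D)\,v(t)\,dt.$$
By (6), the weights $\mathbb P(T_t\in D)$ integrate to the Lebesgue measure $|D|$. Since $\mathcal U$ is compact and convex, $\omega(D)\in|D|\,\mathcal U$. Hence $\omega$ has a density $\tilde v$, and $\tilde v\in\mathcal U$ almost everywhere by Lebesgue differentiation. By (7) and Fubini's theorem,
$$\int_0^\infty M_\sigma(t)v(t)\,dt=\int_0^\infty M_\tau(u)\tilde v(u)\,du\in\mathcal R_\tau.$$

For (c), equations (7) and (8) give
$$\hat M_\sigma(p)=\frac{\psi(p)}p\,\hat M_\tau(\psi(p)),\qquad p>0. \tag{10}$$
By Lemma III.1, the representation (1) of $\psi$ has $c_0=0$ and $c_1+\int x\,\nu(dx)=1$. It therefore extends $\psi$ analytically to $\operatorname{Re}p>0$, where
$$\operatorname{Re}\psi(p)\ge\psi(\operatorname{Re}p)>0,\qquad|\psi(p)|\le|p|.$$
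By the identity theorem, (10) holds throughout this half-plane. Multiplying by $C_1$ and $C_2$ and taking suprema proves (c). ∎

By Lemma II.1, part (a) orders the worst-case ultimate errors for every continuous error criterion. In particular, it orders the peak-to-peak gains for all choices of input and output norms. Part (b) orders the transient peaks and, with $J(M)=\|C_1MC_2\|_F^2$, the $\mathcal H_2$ norms. We next determine when the error (4) can stay constant.

**Theorem III.3** (Strict increase of each agent's error). *Consider a fixed delay, and let $0\le\sigma<\tau<\bar\tau$. Then $E^i(\sigma)<E^i(\tau)$, unless there is a number $\mathsf a>0$ such that*
$$\mathsf a_{ij}=\mathsf a\ \text{ for all }j\ne i\qquad\text{and}\qquad\beta N\mathsf a\,\tau\le1/\mathrm e. \tag{11}$$
*If (11) holds, both errors equal $\gamma\sqrt{1-1/N}/(\beta N\mathsf a)$.*

*Proof.* We use the classical fact that, for $\alpha>0$, the scalar fundamental solution $\Phi_\tau(\cdot\,;-\alpha)$ is nonnegative if and only if $\alpha\tau\le1/\mathrm e$ [9], [18].

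For a fixed delay, $G_\sigma<G_\tau$, so $\psi(p)<p$. Since $\psi(p)/p\to1$, the function $\psi$ is not linear, and hence $\nu\ne0$. Therefore $S_\tau$ is unbounded, and
$$\mathbb P(T_t\le\tau)\ge\mathbb P(S_\tau>t)>0\qquad\text{for all }t\ge0. \tag{12}$$

Put $q=\Pi\mathbf e_i$ and $w(u)=M_\tau(u)^\top\mathbf e_i=\Phi_\tau(u;-\beta L^\top)q$. Suppose that $E^i(\sigma)=E^i(\tau)$. By (6) and (7),
$$\|\mathbb Ew(T_t)\|=\mathbb E\|w(T_t)\|\qquad\text{for almost every }t.$$
For such $t$, the vector $w(T_t)$ lies almost surely on a single ray from the origin. Since $w=q$ on $[0,\tau]$, inequality (12) shows that this ray is $\mathbb R_{\ge0}\,q$. By (6) and continuity, $w(u)\in\mathbb R_{\ge0}\,q$ for all $u$.

On $[\tau,2\tau]$ we have $w(u)=q-\beta(u-\tau)L^\top q$. Thus $L^\top\mathbf e_i=L^\top q=\lambda q$ for some real $\lambda$. Comparing entries gives $\mathsf a_{ij}=\lambda/N$ for all $j\ne i$, and strong connectivity gives $\lambda>0$. Then $w=\Phi_\tau(\cdot\,;-\beta\lambda)\,q$ with a nonnegative scalar factor, so $\beta\lambda\tau\le1/\mathrm e$. This proves (11).

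Conversely, (11) gives $L^\top q=N\mathsf a\,q$, and the scalar factor is nonnegative at both delays. Integrating its differential equation shows that its integral is $1/(\beta N\mathsf a)$. The stated value follows from $\|q\|=\sqrt{1-1/N}$. ∎

For a fixed delay, (12) also makes the $\mathcal H_2$ comparison strict. Equality in Jensen's inequality would force $C_1M_\tau C_2$ to be constant, and hence zero by integrability. This extends [7, Theorem 3.4] to every SCWB digraph and every nonzero input-output channel.

### B. Discrete-time case

The physical delay in (3) is $d\delta$, so it can be increased through either factor. We first vary $\delta$. Below, $\mathcal R_0$ is the ultimate error set of the delay-free continuous-time algorithm.

**Theorem III.4** (Monotonicity of (3) in the stepsize). *Let $(\delta,d)$ be admissible and $0<\delta'<\delta$. Then $(\delta',d)$ is admissible and, for every nonempty compact convex $\mathcal U$,*
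$$\mathcal R_0\subseteq\mathcal R_{\delta',d}\subseteq\mathcal R_{\delta,d}.$$

*Proof.* Write $F_d(k;H)=\sum_nb_n(k)H^n$, a finite sum with $b_n(k)\ge0$. The recursion for $F_d$ gives
$$\sum_{k\ge0}b_n(k)\zeta^k=\frac{g(\zeta)^n}{1-\zeta},\qquad g(\zeta)=\frac{\zeta^{d+1}}{1-\zeta},\qquad0\le\zeta<1. \tag{13}$$
Put $\theta=\delta'/\delta$ and $w(\zeta)=g^{-1}(\theta g(\zeta))$.

We claim that $w$ is a probability generating function. The flow $y=g^{-1}(\mathrm e^{-\ell}g(\zeta))$ satisfies
$$\partial_\ell y=-\frac{y(1-y)}{d+1-d\,y}=\frac{f(y)-y}{d+1},\qquad f(y)=\frac{y^2}{d+1-d\,y}.$$
The function $f$ is a probability generating function and is Lipschitz on $[0,1]$. A small Euler step is a convex combination of the identity and $f$, so the Euler iterates are probability generating functions too. Their pointwise limit at $\ell=\log(1/\theta)$ is $w$, which therefore has nonnegative Taylor coefficients. Moreover, $w(0)=0$, $w(1^-)=1$, and
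$$\frac{1-w(\zeta)}{1-\zeta}=\frac{w(\zeta)^{d+1}}{\theta\,\zeta^{d+1}}\longrightarrow\frac1\theta\qquad(\zeta\uparrow1).$$
So $w$ generates a probability law on the positive integers with mean $1/\theta$.

Let $(S_u)_{u\in\mathbb Z_{\ge0}}$ be a random walk from $0$ with this step law, and put $K(k,u)=\mathbb P(S_u\le k<S_{u+1})$. Then
$$\sum_kK(k,u)\zeta^k=\frac{1-w(\zeta)}{1-\zeta}\,w(\zeta)^u,\qquad\sum_k\theta K(k,u)=1.$$
Combining the first identity with (13) and $g(w(\zeta))=\theta g(\zeta)$ gives $\sum_uK(k,u)b_n(u)=\theta^nb_n(k)$. Hence
$$M_{\delta',d}(k)=\sum_u\theta K(k,u)\,M_{\delta,d}(u).$$
Summing norms over $k$ shows that $(\delta',d)$ is admissible. For a $\mathcal U$-valued $v$, the signal $\tilde v(u)=\sum_k\theta K(k,u)v(k)$ is $\mathcal U$-valued and satisfies $\sum M_{\delta',d}\,v=\sum M_{\delta,d}\,\tilde v$. This proves the second inclusion.

It remains to show that $\mathcal R_0\subseteq\mathcal R_{\delta,d}$ for every admissible pair. Consider (2) with the GGC $\hat\mu(s)=(1+s)^{-d}$ and with $\tau=\delta$. Let $Z_t$ be Poisson with mean $t/\delta$. Evaluating (13) at $\zeta=1/(1+\delta s)$ gives
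$$\int_0^\infty \mathrm e^{-st}\,\delta^n\,\mathbb Eb_n(Z_t)\,dt=\frac{(1+\delta s)^{-nd}}{s^{n+1}}=\hat\pi_{n,\delta}(s).$$
The impulse response of this continuous-time algorithm is therefore
$$M_\delta(t)=\sum_k\delta^{-1}\mathbb P(Z_t=k)\,M_{\delta,d}(k).$$
Each weight $\delta^{-1}\mathbb P(Z_t=k)$ integrates to $1$ over $t$. As above, it follows that $M_\delta$ is integrable and $\mathcal R_\delta\subseteq\mathcal R_{\delta,d}$. Theorem III.2 with $\sigma=0$ gives $\mathcal R_0\subseteq\mathcal R_\delta$. ∎

### C. Cases in which a longer delay reduces the error

One might expect monotonicity in $d$ as well, and for every delay law $\mu$. Both expectations are false.

**Theorem III.5** (A longer delay can improve tracking). *Let $\beta>0$, and consider either*

*(i) algorithm (3), with any $\delta>0$ and any integer delays $0\le h_1<h_2$, or*

*(ii) algorithm (2) with split feedback, with any $\kappa\in(0,1)$ and any delays $0\le h_1<h_2$.*

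*There are a connected undirected weighted graph and a vector $b\perp\mathbf 1$ with the following properties. Both delays are admissible, and $\delta\beta\mathsf d^{\max}<1$ in case (i). For $\mathcal U=\{\alpha b:|\alpha|\le1\}$, the worst-case ultimate absolute error of agent 1 is strictly smaller with delay $h_2$ than with delay $h_1$.*

*Proof.* Let $\varphi_j(t,a)$ be the scalar fundamental solution, namely $F_{h_j}(t;a)$ in case (i) and $\Phi_{h_j}(t;a)$ in case (ii). In case (i), time integrals are sums. Put
$$Q_j(s)=\mathrm e^{h_js}(\mathrm e^s-1)\ \text{ in (i)},\qquad Q_j(s)=\frac{s}{1-\kappa+\kappa \mathrm e^{-h_js}}\ \text{ in (ii)}. \tag{14}$$
Each $Q_j$ increases to infinity on a half-line containing $0$ in its interior, with $Q_j(0)=0$ and $Q_j'(0)=1$. Let $s_j$ be its inverse there, and take $a_0$ from Lemma A.1 in the Appendix.

*Step 1: the function $\chi=s_1\circ Q_2$ is not convex on $(0,\infty)$.* Let $a\to\infty$. In case (i), $(h_j+1)s_j(a)-\log a\to0$. In case (ii), $s_j(a)-(1-\kappa)a\to0$ if $h_j>0$, and $s_j(a)=a$ if $h_j=0$. In every case there is a constant $c$ such that $\chi(s)-cs\to0$ as $s\to\infty$. This difference also tends to $0$ as $s\downarrow0$.

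A convex function on $(0,\infty)$ with limit zero at both ends vanishes identically. Convexity of $\chi$ would thus give $\chi(s)=cs$, with $c=\chi'(0)=1$. This contradicts $Q_1\ne Q_2$.

*Step 2: there are distinct $a_1,\dots,a_n\in(-a_0,0)$ and real $c_1,\dots,c_n$ such that, with $f_j=\sum_lc_l\varphi_j(\cdot,a_l)$, the function $f_2$ is nonnegative and $f_1$ is not.* Suppose otherwise. Let $V$ be the span of the functions $\varphi_2(\cdot,a)$ for $-a_0<a<0$. By Lemma A.1(a), these functions are strictly positive and have distinct exponential rates, so they are linearly independent. Also, every element of $V$ is $o(\varphi_2(\cdot,a))$ at infinity once $a<0$ is close enough to $0$.

For each $t$, the assignment $\varphi_2(\cdot,a)\mapsto\varphi_1(t,a)$ defines a linear functional on $V$. By our supposition, it is nonnegative on nonnegative functions. Lemma A.2 gives a positive measure $\eta_t$ with
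$$\varphi_1(t,a)=\int\varphi_2(u,a)\,\eta_t(du),\qquad-a_0<a<0. \tag{15}$$

Expand $\varphi_2(u,a)$ in powers of $a+a_0$. The coefficients are nonnegative by Lemma A.1(c), so we may integrate term by term for every $a>-a_0$. The resulting power series agrees on $(-a_0,0)$ with the entire function $\varphi_1(t,\cdot)$, and is therefore its Taylor series. Hence (15) holds for all $a>-a_0$.

Now take $a=Q_2(s)$ with $s>0$. Applying Lemma A.1(a) to both sides of (15) gives
$$\chi(s)=\lim_{t\to\infty}\frac1t\log\int \mathrm e^{su}\,\eta_t(du).$$
By Hölder's inequality, the right side is a limit of convex functions of $s$. This contradicts Step 1.

*Step 3: realization by a graph.* Put $\ell_l=-a_l/(\delta\beta)$ in case (i) and $\ell_l=-a_l/\beta$ in case (ii). Relabel so that $\ell_1>\dots>\ell_n$, and set $\ell_{n+1}=0$ and $N=n+1$. Let $P_m$ be the Laplacian of the complete graph on nodes $1,\dots,m+1$ with weights $1/(m+1)$, padded with zeros. Then
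$$L=\sum_{m=1}^n(\ell_m-\ell_{m+1})P_m$$
is the Laplacian of a connected undirected graph.

Let $v_l=(1,\dots,1,-l,0,\dots,0)^\top$, with $l$ ones. These vectors form a basis of $\mathbf 1^\perp$. We have $P_mv_l=v_l$ for $m\ge l$ and $P_mv_l=0$ for $m<l$, so $Lv_l=\ell_lv_l$. Both delays are thus admissible by Lemma A.1(a). In case (i), $\delta\beta\mathsf d^{\max}\le\delta\beta\ell_1<a_0<1$.

Take $b=\sum_lc_lv_l$. Every $v_l$ has first entry $1$. By Lemma II.1, the worst-case error of agent 1 with delay $h_j$ is therefore $\int|f_j|$, multiplied by $\delta$ in case (i). Lemma A.1(b) and Step 2 give
$$\int|f_2|=\int f_2=-\sum_l\frac{c_l}{a_l}=\int f_1<\int|f_1|.\qquad∎$$

Theorem III.5 is an existence result and gives no estimate of the network size or of the improvement. In case (i), Theorem III.4 shows that the improved error is still at least that of the delay-free continuous-time algorithm.

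## IV. Examples

We take a fixed delay and $\beta=1$.

*Directed ring.* The six-agent ring simulated in [2] has $\bar\tau=\pi/6$, and no agent satisfies (11). Every agent's worst-case error is therefore strictly increasing on $[0,\pi/6)$.

*Complete graph.* With all weights equal to $1/N$, we have $L=\Pi$ and
$$E^i(\tau)=\gamma\sqrt{1-1/N}\;I(\tau),\qquad I(\tau)=\int_0^\infty|\Phi_\tau(t;-1)|\,dt.$$
By Theorem III.3, $I=1$ on $[0,1/\mathrm e]$, and $I$ is strictly increasing on $[1/\mathrm e,\pi/2)$. This settles the monotonicity of the scalar integral studied in [9]. On the first interval, the convergence rate $-W_0(-\tau)/\tau$ rises from $1$ to $\mathrm e$ while the tracking error stays constant.

For any $\tau\in(1/\mathrm e,\pi/2)$ and large $N$, the error exceeds the delay-free bound $\gamma/(\beta\lambda_2)=\gamma$, where $\lambda_2$ is the smallest nonzero eigenvalue of $L$. Theorem IV.1 in the arXiv version of [5] states that this bound persists for all admissible delays. The example shows that a further restriction is needed there.

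## V. Conclusions

We compared the exact worst-case tracking errors of a dynamic average consensus algorithm at different delays over SCWB digraphs. In continuous time, with a fixed delay or a GGC delay law, a shorter delay averages the response of a longer one. A longer delay therefore never reduces the worst-case error, even when it increases the convergence rate. In discrete time, the same ordering holds in the stepsize. It can fail in the number of delay steps, and it can also fail for split feedback. Our counterexamples restrict the references to one direction of motion. We leave open whether such reversals also occur under a Euclidean rate bound, and which delay laws beyond the GGC class preserve monotonicity.

## References

[1] S. S. Kia, B. Van Scoy, J. Cortés, R. A. Freeman, K. M. Lynch, and S. Martínez, "Tutorial on dynamic average consensus: the problem, its applications, and the algorithms," arXiv:1803.04628.

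[2] H. Moradian and S. S. Kia, "On robustness analysis of a dynamic average consensus algorithm to communication delay," arXiv:1805.07456.

[3] D. P. Spanos, R. Olfati-Saber, and R. M. Murray, "Dynamic consensus on mobile networks," *IFAC World Congress*, 2005.

[4] H. Moradian and S. S. Kia, "On the positive effect of delay on the rate of convergence of a class of linear time-delayed systems," arXiv:1812.04030.

[5] H. Moradian and S. S. Kia, "A study on accelerating average consensus algorithms using delayed feedback," arXiv:1912.04442.

[6] A.-S. Esteki, H. Moradian, and S. S. Kia, "The fastest linearly converging discrete-time average consensus using buffered information," arXiv:2206.09916.

[7] Y. Ghaedsharaf, M. Siami, C. Somarakis, and N. Motee, "Performance improvement in noisy linear consensus networks with time-delay," arXiv:1810.08287.

[8] S. Dezfulian, Y. Ghaedsharaf, and N. Motee, "On performance of time-delay linear consensus networks with directed interconnection topologies," *American Control Conference*, 2018.

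[9] I. Győri and F. Hartung, "Stability in delay perturbed differential and difference equations," *Fields Institute Communications*, vol. 29, 2001.

[10] T. Krisztin, "On the fundamental solution of a linear delay differential equation," *Int. J. Qualitative Theory of Differential Equations and Applications*, 2009.

[11] J. Prüss, *Evolutionary Integral Equations and Applications*. Birkhäuser, 1993.

[12] M. M. Meerschaert and B. Toaldo, "Relaxation patterns and semi-Markov dynamics," arXiv:1506.02951.

[13] G. A. Kalugin, D. J. Jeffrey, R. M. Corless, and P. B. Borwein, "Stieltjes and other integral representations for functions of Lambert W," *Integral Transforms and Special Functions*, 2012.

[14] Z. Li, *Measure-Valued Branching Markov Processes*. Springer, 2011.

[15] R. L. Schilling, R. Song, and Z. Vondraček, *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter, 2012.

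[16] W. Michiels, C.-I. Morărescu, and S.-I. Niculescu, "Consensus problems with distributed delays, with application to traffic flow models," *SIAM J. Control and Optimization*, vol. 48, 2009.

[17] L. Bondesson, *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*. Springer, 1992.

[18] I. Győri and G. Ladas, *Oscillation Theory of Delay Differential Equations with Applications*. Oxford University Press, 1991.

[19] K. Schmüdgen, *The Moment Problem*. Springer, 2017.

## Appendix: scalar fundamental solutions and positive functionals

We use the notation from the proof of Theorem III.5.

**Lemma A.1** (Properties of the scalar responses). *There is $a_0\in(0,1)$ such that, for $j=1,2$, the function $s_j$ is defined on $[-a_0,\infty)$ and the following hold.*

*(a) For each $a\ge-a_0$, the function $\mathrm e^{-s_j(a)t}\varphi_j(t,a)$ lies between two positive constants for all $t\ge0$.*

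*(b) For $-a_0\le a<0$, the time integral of $\varphi_j(\cdot,a)$ is $-1/a$.*

*(c) For each $t$, the function $\varphi_j(t,\cdot)$ is entire and has nonnegative Taylor coefficients at $-a_0$.*

*Proof.* Drop the index $j$. Write $s=s(a)$ and $y(t)=\mathrm e^{-st}\varphi(t,a)$, with $y=0$ at negative times. Using $Q(s)=a$, we find that the forward difference of $y$ in case (i), and its derivative in case (ii), equal $q\,(y(t)-y(t-h))$. Here $q=\mathrm e^{-s}-1$ in case (i) and $q=-a\kappa \mathrm e^{-sh}$ in case (ii). Since $y(0)=1$, we obtain, respectively,
$$y(t)=1+q\sum_{u=t-h}^{t-1}y(u),\qquad y(t)=1+q\int_{t-h}^ty(u)\,du.$$
Choose $a_0$ small enough that, for both delays and all $a\in[-a_0,0]$, the root $s(a)$ is defined and $qh\le1/2$. For these $a$ we have $q\ge0$, and successive approximation gives $1\le y\le2$.

For $a>0$, the equation for $\varphi$ has nonnegative coefficients, so it preserves the order of initial histories. It has the solution $\mathrm e^{st}$, with $s>0$. We have $\varphi\le \mathrm e^{st}$ on $[-h,0]$ and $\varphi\ge1\ge \mathrm e^{s(t-h)}$ on $[0,h]$. Hence $\mathrm e^{-sh}\le y\le1$ for all $t\ge0$. This proves (a).

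For $-a_0\le a<0$, part (a) gives exponential decay. Summing or integrating the equation yields $-1=a\int\varphi$, which is (b).

For (c), let $\varphi_*=\varphi(\cdot,-a_0)$, which is nonnegative by (a). Variation of constants gives
$$\varphi(\cdot,a)=\varphi_*+(a+a_0)\,\mathcal K\varphi(\cdot,a),$$
where $(\mathcal Kf)(t)$ is, in the two cases,
$$\sum_{u=0}^{t-1}\varphi_*(t-1-u)f(u-h),\qquad\int_0^t\varphi_*(t-u)\big[(1-\kappa)f(u)+\kappa f(u-h)\big]\,du.$$
The operator $\mathcal K$ is a Volterra operator with a bounded nonnegative kernel. Its Neumann series
$$\varphi(\cdot,a)=\sum_{n\ge0}(a+a_0)^n\,\mathcal K^n\varphi_*$$
therefore converges for every complex $a$ and has nonnegative coefficients. ∎

The second lemma is a special case of Choquet's theorem on adapted spaces [19, Chapter 1].

**Lemma A.2** (Representation of positive functionals). *Let $\mathbb T$ be $[0,\infty)$ or $\mathbb Z_{\ge0}$. Let $V$ be a vector space of continuous real functions on $\mathbb T$ that is spanned by strictly positive functions. Suppose that for each $f\in V$ there is a strictly positive $g\in V$ with $f(t)/g(t)\to0$ as $t\to\infty$. Then every linear functional on $V$ that is nonnegative on nonnegative functions is given by integration against a positive Radon measure on $\mathbb T$.*
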